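# Which Structures Can a GAN Preserve?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A structure-preserving GAN learns a distribution that is invariant under a probability kernel, using only invariant discriminators. Birrell, Katsoulakis, Rey-Bellet and Zhu justified this reduction for every kernel that maps the discriminator space into itself. We determine which kernels on $\mathbb R^d$ do so. For Lipschitz discriminators we assume only that one invariant distribution has a positive $C^1$ density. The invariant distributions then consist of a fixed independent noise factor and a factor that is uniform on the level sets of a polynomial map, whose components generate a Laplacian algebra. This also classifies the coarse-grainings of a Gibbs measure that are lossless for the Wasserstein metric. For projections and radial MMD discriminators, the density assumption and the noise factor both disappear. Compact groups give exactly the projections that work for every closed convex discriminator space invariant under rigid motions. The structures that do not come from groups can be much stronger than symmetry: in dimension $d=16^j$ there is one with symmetry group $\{\pm I\}$ that improves the Wasserstein sampling rate from $N^{-1/d}$ to $N^{-1/(2\log_2d+1)}$.

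## 1 Introduction

Generative adversarial networks (GANs) [9] fit a distribution by minimizing a divergence defined through a space $\Gamma$ of discriminators. Prior knowledge about the data can make this space much smaller. Birrell et al. [2] showed that invariant discriminators suffice to compare distributions with a compact symmetry group. They then replaced the group by an arbitrary probability kernel $K$, with molecular coarse-graining in mind. Their hypothesis is that averaging with $K$ maps $\Gamma$ into itself.

This hypothesis is automatic when $\Gamma$ contains all bounded measurable functions. In practice, however, discriminators are constrained, for example to be Lipschitz or to lie in the unit ball of a reproducing kernel Hilbert space (RKHS). *Which structures survive such a constraint, and are they all group symmetries?*

We answer both questions on $\mathbb R^d$. Call a polynomial map $\xi$ *Laplacian* if $|y|^2$, $\Delta\xi_i$ and $\nabla\xi_i\cdot\nabla\xi_j$ are all polynomials in $\xi$. For kernels that are projections, the classification is as follows.

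| Discriminator space | Projections that preserve it |
|---|---|
| Lipschitz ball, given a positive $C^1$ invariant density | Resample some Euclidean coordinates from a fixed law, and average the others over level sets of a Laplacian map |
| RKHS ball of a Gaussian, Laplace or Matérn kernel | Average over level sets of a Laplacian map |
| Every closed convex subset of $C_0(\mathbb R^d)$ invariant under rigid motions | Average over a compact group |

The first row is the main result, and it extends to kernels that are not projections. Its hypothesis is only an inequality between Lipschitz constants, yet it forces a linear splitting of the space, algebraic ergodic components and a uniform conditional law. The key step is to show that the limiting average commutes with a Schrödinger group, and then to pass to the classical limit.

Section 2 reviews related work and Section 3 gives background. Section 4 proves the classification and constructs generators for the resulting structures. Section 5 contains examples.

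## 2 Related Work

The statistical benefit of invariant discriminators was quantified for group actions by Chen et al. [4, 5] and by Tahmasebi and Jegelka [19]. Orbanz [16] studies invariant optimizers for amenable groups. These works start from a group, whereas we start from the discriminator space and recover the structure. Preserving the Lipschitz ball is the same as having nonnegative coarse Ricci curvature in the sense of Ollivier [15]. Theorem 4.1 is therefore also an ergodic decomposition theorem for such Markov chains on $\mathbb R^d$.

The objects in our answer come from Riemannian geometry. Lytchak and Radeschi [12] used an averaging operator to prove that singular Riemannian foliations of spheres with closed leaves are algebraic. Mendes and Radeschi [13, 14] introduced Laplacian algebras and proved that they correspond to partitions of a sphere into smooth equidistant submanifolds. This is the closest earlier work, and our use of averaging and of Hilbert's finiteness argument follows it. The example in Section 5.1 is one of Radeschi's Clifford foliations [17], which build on a construction of Ferus, Karcher and Münzner.

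Those results begin with smooth compact leaves, a common center and Riemannian volume. None of these is given in our problem, and equidistant sets need not even be manifolds [10]. Equidistant partitions with compatible conditional measures were studied by Galaz-García, Kell, Mondino and Sosa [7], and Lemma 4.3 is in the spirit of their work. For smooth Riemannian submersions of Euclidean space, the existence of an affine fiber is due to Gromoll and Walschap [8]; see also [3, 18]. We prove the analogous fact by a different argument, without smoothness. The classical limit in Lemma 4.4 is a standard device [11], which we prove at the low regularity needed here.

## 3 Background and Motivation

### 3.1 Divergences and structure-preserving operators

For a set $\Gamma$ of bounded measurable functions, the $\Gamma$-integral probability metric is
$$W^\Gamma(Q,P)=\sup_{\gamma\in\Gamma}\{\mathbb E_Q[\gamma]-\mathbb E_P[\gamma]\}.$$
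Let $\mathrm{Lip}^1_b$ denote the bounded $1$-Lipschitz functions. By Kantorovich–Rubinstein duality, $W_1:=W^{\mathrm{Lip}^1_b}$ is the minimum of $\mathbb E|Y-Y'|$ over couplings. No moment assumption is needed for this. The unit ball of an RKHS gives the maximum mean discrepancy (MMD).

For a probability kernel $K$ we write, as in [2],
$$S_K[\gamma](x)=\int\gamma\,dK_x,\qquad S^K[P]=\int K_x\,P(dx),\qquad \mathcal P_K=\{P:S^K[P]=P\}.$$
We call $K$ a *projection* if $S_K\circ S_K=S_K$. It is shown in [2, Section 4.1.2] that the condition
$$S_K[\Gamma]\subset\Gamma \tag{1}$$
allows $\Gamma$ to be replaced by $S_K[\Gamma]$ when comparing members of $\mathcal P_K$. This holds for $W^\Gamma$ and for all the $(f,\Gamma)$-divergences of [1]. For a projection satisfying (1), the reduced space is $\Gamma_K^{\rm inv}=\{\gamma\in\Gamma:S_K[\gamma]=\gamma\}$.

We will often use the fact that an idempotent contraction of a Hilbert space is an orthogonal projection.

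### 3.2 Laplacian maps and their averaging kernels

Let $\mathcal N$ be the standard Gaussian measure on $\mathbb R^n$, and let $\mathcal O=\Delta-y\cdot\nabla$ be the Ornstein–Uhlenbeck operator. Its eigenspaces in $L^2(\mathcal N)$ are finite dimensional, and their algebraic sum is the space of polynomials.

**Definition 3.1.** A polynomial map $\xi:\mathbb R^n\to\mathbb R^m$ is *Laplacian* if the algebra $A=\mathbb R[\xi_1,\dots,\xi_m]$ contains $|y|^2$ and satisfies $\Delta A\subset A$.

Thus $A$ is a Laplacian algebra in the sense of [13]. By the chain rule, this definition agrees with the one in the introduction.

**Lemma 3.2.** *Let $\xi$ be Laplacian. The conditional law of $\mathcal N$ given $\xi$ has a weakly continuous version $\Lambda=\Lambda^\xi$. Each $\Lambda_y$ depends only on $\xi(y)$ and is supported on the level set through $y$. Moreover:*

*(a) $S_\Lambda$ is the orthogonal projection of $L^2(\mathcal N)$ onto the closure of $A$.*

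*(b) $S_\Lambda[\mathrm{Lip}^1_b]\subset\mathrm{Lip}^1_b$.*

*(c) If $Y\sim\Lambda_y$ and $Z\sim\Lambda_z$, then $|Y-z|$ and $|y-Z|$ have the same law.*

A proof, adapted from [12, 13], is in Appendix A. The Gram matrix of the $\nabla\xi_i$ is constant on level sets. Hence, by the coarea formula, $\Lambda_y$ is normalized surface measure for almost every $y$.

## 4 Theory

### 4.1 Lipschitz discriminator theorem

**Theorem 4.1.** *Let $K$ be a probability kernel on $\mathbb R^d$ with $S_K[\mathrm{Lip}^1_b]\subset\mathrm{Lip}^1_b$. Suppose that some $P\in\mathcal P_K$ has a positive $C^1$ density $\rho$. Then, after a rigid motion, there are*

- *a splitting $x=(s,y)\in\mathbb R^k\times\mathbb R^n$, with $k,n\ge0$ and $k+n=d$,*
- *a probability measure $\nu$ on $\mathbb R^k$ with a positive $C^1$ density,*
- *a Laplacian map $\xi$ on $\mathbb R^n$, with kernel $\Lambda$,*

*such that*
$$\mathcal P_K=\{\nu\otimes Q:Q\in\mathcal P_\Lambda\}.\tag{2}$$
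*The density factors as $\rho(s,y)=\rho_1(s)\rho_2(\xi(y))$, and for every $(s,y)$,*
$$\frac1N\sum_{j<N}K^j_{(s,y)}\longrightarrow\nu\otimes\Lambda_y\quad\text{weakly}.\tag{3}$$
*In particular, if $K$ is a projection then $K_{(s,y)}=\nu\otimes\Lambda_y$. Conversely, every kernel of this form satisfies the hypotheses.*

Only one member of $\mathcal P_K$ needs a density, and no moments are assumed. The data may therefore be heavy-tailed or have low-dimensional support.

The converse follows from Lemma 3.2(b), with $P=\nu\otimes\mathcal N$. Sections 4.1.1–4.1.4 prove the direct statement.

#### 4.1.1 Reduction to a projection

**Lemma 4.2.** *Let $S$ be a positive linear operator on bounded Lipschitz functions that preserves constants, $P$-integrals and the set $\mathrm{Lip}^1_b$. Then $S=S_\Pi$ for a weakly continuous probability kernel $\Pi$ with $P\in\mathcal P_\Pi$.*

*Proof.* The Riesz theorem gives measures $\Pi_x$ representing $S$ on compactly supported Lipschitz functions. Put $\chi_R=(1-|x|/R)_+$. The function $1-S\chi_R$ is nonnegative and $1/R$-Lipschitz, and its $P$-integral tends to zero. Hence it tends to zero pointwise. Since
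$$|Su-S[\chi_Ru]|\le\|u\|_\infty(1-S\chi_R),$$
the representation extends to all bounded Lipschitz $u$. The remaining claims follow from the assumptions on $S$. ∎

The operator $S_K$ is a contraction of $L^2(P)$. By the mean ergodic theorem, its Cesàro means converge strongly to the orthogonal projection $S$ onto its fixed space, and $SS_K=S$. On a bounded Lipschitz function the convergence is locally uniform, by Arzelà–Ascoli and the full support of $P$. Lemma 4.2 gives $S=S_\Pi$, where $\Pi_x$ is the weak limit of the averages in (3). This convergence shows that $\mathcal P_K\subset\mathcal P_\Pi$, and $SS_K=S$ gives the reverse inclusion.

Define the *leaf* through $x$ by $F_x=\{x':\Pi_{x'}=\Pi_x\}$. Lying on the same leaf is a closed relation. Call a function *invariant* if it is constant on leaves. Every function $Su$ is invariant.

Let $H^1(P)$ be the closure of $C_c^\infty$ for the squared norm $\int(u^2+|\nabla u|^2)\,dP$. It contains all bounded Lipschitz functions. Let $-\mathcal L$ be the self-adjoint operator of the form $\int|\nabla u|^2dP$ on this space. On $C_c^\infty$ we have $\mathcal L=\Delta+\nabla\log\rho\cdot\nabla$.

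**Lemma 4.3.**

*(a) $\Pi_x(F_x)=1$ for every $x$. Thus $S[vu]=v\,Su$ for bounded measurable $u,v$ with $v$ invariant.*

*(b) The distance $d_F$ to any leaf $F$ is invariant.*

*(c) $S$ commutes with $\mathcal L$.*

*Proof.* (a) Let $v=Su$ with $u$ bounded and Lipschitz. The variance of $v$ under $\Pi_x$ is $S[v^2](x)-v(x)^2$. It is continuous in $x$ and has $P$-integral zero, so $v=v(x)$ holds $\Pi_x$-almost surely for every $x$. Now let $u$ range over a countable family that determines probability measures.

(b) Let $u=\min(d_F,R)$. By (a), the $1$-Lipschitz function $Su$ vanishes on $F$. It is also at most $R$, so $Su\le u$. These continuous functions have equal $P$-integrals, hence $Su=u$. Let $R\to\infty$.

(c) Given $x,x'$, let $r=d_{F_{x'}}(x)\le|x-x'|$. Replacing $x'$ by a point of its leaf nearest to $x$ shows that $W_1(\Pi_x,\Pi_{x'})\le r$. By (a) and (b), every coupling $(Y,Y')$ of these measures has $|Y-Y'|\ge r$ almost surely. An optimal coupling therefore has $|Y-Y'|=r$ almost surely. For $u\in C_c^\infty$, Taylor's formula gives
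$$|Su(x)-Su(x')|\le|x-x'|\,S[|\nabla u|](x)+C_u|x-x'|^2.$$
Hence $|\nabla Su|^2\le S[|\nabla u|^2]$ almost everywhere, and $S$ is an idempotent contraction of $H^1(P)$. It is thus symmetric in both $H^1(P)$ and $L^2(P)$. Subtracting the two inner products gives
$$\int\nabla Su\cdot\nabla v\,dP=\int\nabla u\cdot\nabla Sv\,dP\qquad(u,v\in H^1(P)),$$
which is (c). ∎

#### 4.1.2 Gradient maps commute with the projection

The next lemma is where the regularity of $\rho$ enters. The map $T$ in it need not be injective or close to the identity.

**Lemma 4.4.** *Let $\phi$ be invariant and Lipschitz. Put $T(x)=x+\nabla\phi(x)$, with $\nabla\phi=0$ where $\phi$ is not differentiable. Then*
$$T_*\Pi_x=\Pi_{T(x)}\quad\text{for almost every }x.$$

*Proof.* For $h>0$, let $U_ha=e^{ih\mathcal L/2}(e^{i\phi/h}a)$. This is a unitary operator on complex $L^2(P)$, and it commutes with $S$ by Lemma 4.3. Write $M_u$ for multiplication by $u$. We claim that, for $u\in C_b(\mathbb R^d)$,
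$$U_h^*M_uU_h\longrightarrow M_{u\circ T}\quad\text{weakly as }h\to0.\tag{4}$$

Assume this for now. Lemma 4.3(a) gives $SM_uS=M_{Su}S$, so
$$S\,U_h^*M_uU_h\,S=U_h^*M_{Su}U_h\,S.$$
Since $Su\in C_b$, we can pass to the limit on both sides. Applying the result to the constant $1$ gives $S[u\circ T]=(Su)\circ T$ almost everywhere. A countable determining family of functions $u$ then yields the lemma.

To prove (4), work in $L^2(dx)$ with the unitary operators
$$G_h=\rho^{1/2}e^{ih\mathcal L/2}\rho^{-1/2},\qquad G_h^0=e^{ih\Delta/2}.$$
Fix a complex function $b\in C_c^\infty$ with $\|b\|_2=1$, and put $\psi_h=be^{i\phi/h}$. By density and polarization, it suffices to prove that
$$|G_h\psi_h|^2dx\longrightarrow T_*(|b|^2dx)\quad\text{weakly}.\tag{5}$$

For the free evolution, Plancherel's theorem gives
$$\int e^{i\zeta\cdot x}|G_h^0\psi_h|^2dx=e^{ih|\zeta|^2/2}\int e^{i\zeta\cdot x}\psi_h(x+h\zeta)\overline{\psi_h(x)}\,dx.$$
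By Rademacher's theorem and dominated convergence, this tends to $\int e^{i\zeta\cdot T(x)}|b|^2dx$. Lévy's continuity theorem proves (5) with $G_h^0$ in place of $G_h$.

It remains to compare the two evolutions. Take a real $\beta\in C_c^\infty$ and put $\chi=\rho^{1/2}\beta$. If $\psi$ is a Schwartz function and $\psi(t)=e^{ith\Delta/2}\psi$, then
$$\rho^{1/2}\Big(\partial_t-\frac{ih}2\mathcal L\Big)(\beta\psi(t))=-ih\,\nabla\chi\cdot\nabla\psi(t)-\frac{ih}2\rho^{1/2}(\mathcal L\beta)\psi(t).$$
The free evolution conserves $\|\psi\|_2$ and $\|\nabla\psi\|_2$, so Duhamel's formula gives
$$\|\chi G_h^0\psi-G_h(\chi\psi)\|_2\le h\|\nabla\chi\|_\infty\|\nabla\psi\|_2+hC_\beta\|\psi\|_2.\tag{6}$$
By density, (6) holds for all $\psi\in H^1(\mathbb R^d)$. In particular it holds for $\psi_h$, and $\limsup_{h\to0}h\|\nabla\psi_h\|_2\le\mathrm{Lip}(\phi)$.

Fix $\varepsilon>0$ and a ball $B$ containing $\operatorname{supp}b$ and its image under $T$. Choose $\chi_0\in C_c^\infty$ equal to $1$ on $B$, with $|\nabla\chi_0|\le\varepsilon/2$. The function $\rho^{-1/2}\chi_0$ lies in $C^1_c$. Taking $\beta$ to be a sufficiently fine mollification of it, we obtain $|\nabla\chi|\le\varepsilon$ everywhere and $|\chi-1|\le\varepsilon$ on $B$.

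Then $\|(1-\chi)\psi_h\|_2\le\varepsilon$, and the free case of (5) gives $\lim_{h\to0}\|(1-\chi)G^0_h\psi_h\|_2\le\varepsilon$. Together with (6), these bounds imply
$$\limsup_{h\to0}\|G_h\psi_h-G_h^0\psi_h\|_2\le(2+\mathrm{Lip}(\phi))\,\varepsilon.$$
Since $\varepsilon$ is arbitrary, (5) follows. ∎

#### 4.1.3 Existence of an affine leaf

**Lemma 4.5.** *Almost every $x$ lies on an affine subspace $E_x$ with the following properties.*

*(a) For every $w\in\mathbb R^d$ there is $z\in E_x\cap F_w$ with $|z-x|\le|w-x|$.*

*(b) There is a random affine isometric embedding $J:E_x\to\mathbb R^d$ such that $Jz\sim\Pi_z$ for every $z\in E_x$.*

*Proof.* Let $(w_j)$ be dense in $\mathbb R^d$. Let $\phi_j$ be the distance to $F_{w_j}$, and let $\Phi$ be the rational span of the $\phi_j$. Call $x$ *good* if

- every $\phi_j$ is differentiable at $x$ and at $\Pi_x$-almost every point, and
- the conclusion of Lemma 4.4 holds at $x$ for every $\phi\in\Phi$.

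Since $S^\Pi[P]=P$, almost every point is good. For good $x$, put $E_x=x+\operatorname{span}_j\nabla\phi_j(x)$.

(a) The point of $F_{w_j}$ nearest to $x$ is $x-\phi_j(x)\nabla\phi_j(x)$, which lies in $E_x$. This proves (a) for $w=w_j$. The general case follows by passing to a convergent subsequence.

(b) By Lemma 4.3(b), the set of leaves meeting the closed ball $\bar B(x,r)$ depends only on $F_x$ and $r$. So does $\sup_{\bar B(x,r)}\phi$, for $\phi\in\Phi$. Differentiating at $r=0$ gives $|\nabla\phi(Y)|=|\nabla\phi(x)|$ almost surely, where $Y\sim\Pi_x$. Therefore $\nabla\phi_j(x)\mapsto\nabla\phi_j(Y)$ extends to a random linear isometry $I$ on the span of these vectors.

Put $J(x+v)=Y+Iv$. Lemma 4.4 gives $Jz\sim\Pi_z$ whenever $z=x+\nabla\phi(x)$ with $\phi\in\Phi$. These points are dense in $E_x$, and both laws are weakly continuous in $z$. ∎

**Lemma 4.6.** *Some leaf is an affine subspace.*

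*Proof.* We first find an invariant function $g$ such that
$$(1-t)g(z_0)+tg(z_1)-g((1-t)z_0+tz_1)=t(1-t)|z_0-z_1|^2\tag{7}$$
for all good $x$, all $z_0,z_1\in E_x$ and all $t\in[0,1]$.

If second moments were available, $S[|\cdot|^2]$ would do. In general, take $\vartheta\in C_c^2$ equal to $|x|^2$ near $0$, and let $u_R(x)=R^2\vartheta(x/R)$. These functions converge pointwise to $|x|^2$ and have uniformly bounded Hessians. On $E_x$ we have $Su_R(z)=\mathbb E\,u_R(Jz)$. By bounded convergence, the left side of (7) with $g=Su_R$ tends to the right side.

Now regard (7) as a system of linear equations with one unknown for each leaf. Each equation involves at most three unknowns. The approximate solutions $Su_R$ show that every finite linear relation among the left sides also holds among the right sides. The right sides therefore define a linear functional on a subspace of the free vector space on the set of leaves. Any linear extension of this functional is a solution $g$.

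By (7), $g(z)-|z|^2$ is affine on $E_x$. Hence $g(z)=c_x+|z-x^*|^2$ there, for some $x^*\in E_x$. Since $E_x$ meets every leaf, $c_x=\min g$, which we normalize to be $0$. The set $F=\{g=0\}$ is a union of leaves and meets $E_x$ only at $x^*$, so it is a single leaf. Lemma 4.5(a) then gives $d_F(x)=|x-x^*|$. Thus $g=d_F^2$ at all good points.

The function $g$ is continuous. Indeed, fix a good $x$ and let $v_i\to v$. Lemma 4.5(a) gives a bounded sequence $z_i\in E_x\cap F_{v_i}$. All its limit points lie in $E_x\cap F_v$, so $g(v_i)=g(z_i)\to g(v)$. Consequently $g=d_F^2$ everywhere.

For good $x$, for $w\in F$ and for every real $t$, we now have
$$|x^*+t(x-x^*)-w|^2\ge g\big(x^*+t(x-x^*)\big)=t^2|x-x^*|^2.$$
This forces $(w-x^*)\cdot(x-x^*)=0$. Thus $x$ has the same distance to $F$ as to the affine hull of $F$. Good points are dense and $F$ is closed, so $F$ equals its affine hull. ∎

#### 4.1.4 Completion of the proof of Theorem 4.1

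*Dilations.* Choose coordinates $(s,y)$ in which the affine leaf is $\mathbb R^k\times\{0\}$, and write $\Pi_0=\nu\otimes\delta_0$. By Lemma 4.3(b), $|y|$ is invariant. Put $D_\lambda(s,y)=(s,\lambda y)$. Apply Lemma 4.4 to $\frac{\lambda-1}2\min(|y|^2,R^2)$ for each integer $R$, and use weak continuity. We obtain
$$(D_\lambda)_*\Pi_x=\Pi_{D_\lambda x}\qquad\text{for all }x\in\mathbb R^d,\ \lambda\in\mathbb R.\tag{8}$$

*The leaves split.* Taking $\lambda=0$ shows that every $\Pi_x$, and hence every member of $\mathcal P_\Pi$, has $s$-marginal $\nu$. Let $\phi$ be the distance to a leaf. By Lemma 4.4, $(\mathrm{id}+t\nabla\phi)_*P\in\mathcal P_\Pi$. So under $P$, the variable $s+t\nabla_s\phi$ has law $\nu$ for every $t$. Tightness as $t\to\infty$ forces $\nabla_s\phi=0$ almost everywhere. Every leaf therefore has the form $\mathbb R^k\times L$, and invariant functions depend only on $y$.

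*The measures split.* If $vP\in\mathcal P_\Pi$, the symmetry of $S$ gives $v=Sv$ almost everywhere. By (8), this applies to $(D_{1/\lambda})_*P$ for $\lambda>0$. Thus $\rho(s,\lambda y)/\rho(s,y)$ agrees almost everywhere with an invariant function. Letting $\lambda\to0$ along a sequence, so does
$$\theta=\rho(s,0)/\rho(s,y).$$
Being continuous, $\theta$ depends only on $y$. Hence $\rho(s,y)=\rho(s,0)/\theta(y)$, and $\nu$ has density proportional to $\rho(s,0)$.

The density of $\nu\otimes\mathcal N$ with respect to $P$ is proportional to $\theta(y)e^{-|y|^2/2}$. Lemma 4.3(a) therefore gives $\nu\otimes\mathcal N\in\mathcal P_\Pi$. Under this product measure, $S$ is conditional expectation given the invariant sets, and these depend only on $y$. By independence,
$$\Pi_{(s,y)}=\nu\otimes\Lambda'_y,$$
where $\Lambda'_y$ is the $y$-marginal of $\Pi_{(0,y)}$. This holds almost everywhere, and then everywhere by continuity.

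*The second factor is algebraic.* The kernel $\Lambda'$ is a projection that preserves $\mathrm{Lip}^1_b$ and $\mathcal N$. Lemma 4.3(c), applied to $\Lambda'$, shows that $S'=S_{\Lambda'}$ commutes with $\mathcal O$. It therefore preserves the eigenspaces of $\mathcal O$ and maps polynomials to polynomials. The resulting identities hold at every point, because $\Lambda'_y$ is weakly continuous and is supported on the sphere of radius $|y|$.

Let $A=S'[\mathbb R[y]]$, which is the algebra of invariant polynomials. It contains $|y|^2$ and is stable under $\mathcal O$. By (8), $S'$ preserves each space of homogeneous polynomials. So $A$ is stable under $y\cdot\nabla$, and hence under $\Delta$.

Consider the ideal of $\mathbb R[y]$ generated by the homogeneous elements of $A$ of positive degree. By Hilbert's basis theorem, finitely many of them, $\xi_1,\dots,\xi_m$, generate it. Any homogeneous $v\in A$ of positive degree can then be written as
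$$v=\sum_iu_i\xi_i=\sum_iS'[u_i]\,\xi_i,$$
with each $u_i$ homogeneous of lower degree. Induction on the degree gives $A=\mathbb R[\xi]$, so $\xi$ is Laplacian.

Both $S'$ and $S_{\Lambda^\xi}$ are the orthogonal projection onto the closure of $A$. The two kernels thus have the same moments, and $\Lambda'=\Lambda^\xi$. This proves (3), and (2) follows from $\mathcal P_K=\mathcal P_\Pi$. Finally, the continuous functions $\theta$ and $S'\theta$ agree almost everywhere, so $\theta$ is a function of $\xi$. ∎

#### 4.1.5 Application to coarse-graining

Condition (1) is only stated as sufficient in [2]. For coarse-graining we can classify the conclusion itself. Let $\mathcal A$ be any sub-$\sigma$-algebra of the Borel sets, for example the one generated by a coarse-graining map. Let $\Gamma_{\mathcal A}$ consist of the functions in $\mathrm{Lip}^1_b$ that agree almost everywhere with an $\mathcal A$-measurable function.

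**Corollary 4.7.** *Let $P=e^{-V}dx$ be a probability measure with $V\in C^1(\mathbb R^d)$. The following are equivalent.*

*(i) $W_1(Q,Q')=W^{\Gamma_{\mathcal A}}(Q,Q')$ whenever $Q$ and $Q'$ have $\mathcal A$-measurable densities with respect to $P$.*

*(ii) After a rigid motion, there are a splitting $x=(s,y)$ and a Laplacian map $\xi$ such that $\xi(y)$ generates $\mathcal A$ up to null sets and $V=V_1(s)+V_2(\xi(y))$.*

*Proof.* Assume (i). For a probability measure $\mu=vP$, write $\bar\mu=\mathbb E_P[v|\mathcal A]\,P$. For two such measures and $u\in\mathrm{Lip}^1_b$,
$$\int\mathbb E_P[u|\mathcal A]\,d(\mu-\mu')=\int u\,d(\bar\mu-\bar\mu')\le W^{\Gamma_{\mathcal A}}(\bar\mu,\bar\mu')=W^{\Gamma_{\mathcal A}}(\mu,\mu')\le W_1(\mu,\mu').$$
Take $\mu,\mu'$ uniform on small balls around two Lebesgue points. It follows that $\mathbb E_P[u|\mathcal A]$ has a version in $\mathrm{Lip}^1_b$. Lemma 4.2 represents these versions by a kernel, which is a projection. Theorem 4.1 now gives (ii).

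Under (ii), the conditional expectation is given by the kernel $\nu\otimes\Lambda_y$, with $\nu\propto e^{-V_1}ds$. It maps $\mathrm{Lip}^1_b$ into $\Gamma_{\mathcal A}$ and preserves integrals against $Q$ and $Q'$. This gives (i). ∎

### 4.2 MMD discriminator theorem

Let $p_t$ be the centered Gaussian density with covariance $tI$. Let $\kappa=\int p_t\,\alpha(dt)$, where $\alpha$ is a probability measure on $(0,\infty)$ and $\kappa(0)<\infty$. Up to scaling, this class includes the Gaussian, Laplace and Matérn kernels.

Let $\mathcal H$ be the RKHS of $\kappa(x-x')$, with unit ball $\Gamma_\kappa$. The Fourier transform $\hat\kappa$ is positive and strictly decreasing in the radius. In particular, $\mathcal H$ is dense in $C_0(\mathbb R^d)$.

**Theorem 4.8.** *A projection $K$ on $\mathbb R^d$ satisfies $S_K[\Gamma_\kappa]\subset\Gamma_\kappa$ if and only if, after a translation, $K=\Lambda^\xi$ for a Laplacian map $\xi$.*

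Thus a projection that preserves one such ball, at one bandwidth, preserves all of them and also the Lipschitz ball.

*Proof.* Write $S=S_K$ and $\bar\kappa(x,z)=\int\kappa(x'-z)K_x(dx')$.

Suppose that $S$ preserves $\Gamma_\kappa$. Then $S$ is an orthogonal projection of $\mathcal H$, so $\bar\kappa$ is symmetric. By density, $S$ also preserves $C_0$.

Let $\omega=\int K_x\,dx$. Integrating $\bar\kappa(x,z)=\bar\kappa(z,x)$ in $x$ gives $\kappa*\omega=1$. In particular, $\omega$ has uniformly bounded mass on unit balls. For $\eta\in C_c$, the bounded function $\eta*\omega-\int\eta$ is annihilated by convolution with $\kappa$. Since $\hat\kappa$ has no zeros, Wiener's Tauberian theorem shows that this function vanishes. So $\omega$ is Lebesgue measure, and $S$ is an orthogonal projection of $L^2(dx)$.

Let $C$ be convolution with $\kappa$. The operator $SC$ has the symmetric kernel $\bar\kappa$, so $SC=CS$. Strict monotonicity of $\hat\kappa$ makes $\Delta$ a Borel function of $C$. Hence $S$ commutes with $\Delta$ and preserves the Sobolev algebra $H^\infty=\bigcap_jH^j(\mathbb R^d)$.

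If $v\in H^\infty$ is fixed by $S$, the variance argument of Lemma 4.3(a) shows that $v=v(x)$ holds $K_x$-almost surely. Now take $u\in H^\infty$, and apply this to $v=Su$ and to $\Delta v$. The identity $2\nabla v\cdot\nabla u=\Delta(vu)-v\Delta u-u\Delta v$ gives
$$|\nabla v|^2=S[\nabla v\cdot\nabla u].$$
So $|\nabla v|^2$ is also fixed by $S$, and $|\nabla v|^2\le|\nabla v|\,S[|\nabla u|]$. By cutoff and mollification, $S$ preserves $\mathrm{Lip}^1_b$.

The function $Sp_1$ is a smooth positive probability density. It defines a member of $\mathcal P_K$ because $S$ is a self-adjoint projection. Theorem 4.1 therefore applies. Since $Sp_1$ is integrable and independent of $s$, we must have $k=0$.

Conversely, let $K=\Lambda^\xi$. By Lemma 3.2(c), $\bar\kappa$ is symmetric. For finite signed measures $\mu,\mu'$, this gives
$$S[\kappa*\mu]=\kappa*S^K[\mu],\qquad\langle S[\kappa*\mu],\kappa*\mu'\rangle_{\mathcal H}=\iint\bar\kappa\,d\mu\,d\mu'.$$
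Thus $S$ is symmetric and idempotent on a dense subspace of $\mathcal H$, hence contractive there. Convergence in $\mathcal H$ implies uniform convergence, so $S$ is contractive on all of $\mathcal H$. ∎

### 4.3 Conditions ensuring that the structure is a group symmetry

For a compact group $\Sigma$ of rigid motions, let $S_\Sigma$ denote averaging with respect to its Haar measure.

**Theorem 4.9.** *A projection $K$ on $\mathbb R^d$ satisfies (1) for every closed convex $\Gamma\subset C_0(\mathbb R^d)$ that is stable under rigid motions if and only if $S_K=S_\Sigma$ for some compact group $\Sigma$ of rigid motions.*

*Proof.* The function $S_\Sigma[\gamma]$ lies in the closed convex hull of $\{\gamma\circ\sigma:\sigma\in\Sigma\}$, which proves one direction.

For the other, Theorem 4.8 lets us assume $K=\Lambda^\xi$. We may take the $\xi_i$ homogeneous, as in Section 4.1.4. Put $\Sigma=\{\sigma\in O(d):\xi\circ\sigma=\xi\}$. Choose nonzero continuous functions $\chi_0,\dots,\chi_m$ on $[0,\infty)$, with disjoint supports in $[0,1]$, such that
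$$v(y)=\chi_0(|y|)+\sum_{i=1}^m\chi_i(|y|)\xi_i(y)$$
equals $1$ at the origin and is smaller elsewhere. Let $w<1$ be any continuous $\Sigma$-invariant function with compact support in $\{|y|>1\}$.

Let $\Gamma$ consist of the functions $\int(v+w)\circ\sigma\,\mu(d\sigma)$, where $\mu$ ranges over sub-probability measures on the rigid motions. This set is convex and stable under rigid motions. It is closed because such measures form a vaguely compact set. Hence, for some $\mu$,
$$v+S_Kw=\int(v+w)\circ\sigma\,\mu(d\sigma).$$

Evaluating at the origin shows that $\mu$ is a probability measure on $O(d)$. Restricting to the unit ball gives $v=\int v\circ\sigma\,d\mu$. By strict convexity of the $L^2$ norm, $v\circ\sigma=v$ for $\mu$-almost every $\sigma$, so $\mu(\Sigma)=1$. It follows that $S_Kw=w$.

The functions $w$ separate the $\Sigma$-orbits in $\{|y|>1\}$. So the level sets of $\xi$ are orbits there, and by homogeneity they are orbits everywhere. The orthogonal projections $S_K$ and $S_\Sigma$ of $L^2(\mathcal N)$ therefore have the same range. Both kernels are weakly continuous, so they coincide. ∎

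### 4.4 Structured generator theorem

Invariant discriminators must be paired with generators whose output has the same structure [2, Section 4.2]. For groups, this is achieved with equivariant layers and a random symmetrization layer. Both have counterparts for every Laplacian map.

**Theorem 4.10.** *Let $\xi$ be a Laplacian map on $\mathbb R^n$, with kernel $\Lambda$, and let $q$ be the maximal rank of $D\xi$.*

*(a) If $\phi\in C^1$ is constant on the level sets of $\xi$, then $\nabla\phi$ pushes $\mathcal P_\Lambda$ forward into itself.*

*(b) There is a random linear isometric embedding $J:\mathbb R^q\to\mathbb R^n$ such that $\mathcal P_\Lambda$ is exactly the set of laws of $JZ$, with $Z$ independent of $J$.*

*(c) Suppose $q\ge3$ and $Q\in\mathcal P_\Lambda$ is supported in $\{|y|\le R\}$. Let $Q_N$ be the empirical measure of $N$ independent samples, and let $\Gamma=\mathrm{Lip}^1_b$. Then*
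$$\mathbb E\,W_1(Q,S^\Lambda[Q_N])=\mathbb E\,W^{\Gamma^{\rm inv}_\Lambda}(Q,Q_N)\le C_qRN^{-1/q},$$
*where $C_q$ depends only on $q$.*

*Proof.* (a) Apply Lemma 4.4 to radial cutoffs of $\phi-|y|^2/2$. By continuity, $(\nabla\phi)_*\Lambda_y=\Lambda_{\nabla\phi(y)}$ for every $y$. Integrate this against a member of $\mathcal P_\Lambda$.

(b) Apply Lemma 4.5 at a good point where $D\xi$ has rank $q$, obtaining $E$ and $J$. Near that point the level set is a manifold of codimension $q$, and the vectors $\nabla\phi_j$ are normal to it. Hence $\dim E\le q$. Equality holds because $\xi(E)=\xi(\mathbb R^n)$. Since $\{0\}$ is a level set, $0\in E$ and $J0=0$. We may thus identify $E$ with $\mathbb R^q$, and $J$ is linear.

The law of $JZ$ is a mixture of the $\Lambda_z$, so it belongs to $\mathcal P_\Lambda$. Conversely, let $\tau(y)$ be the lexicographically smallest point of the compact set $E\cap\xi^{-1}(\xi(y))$. This defines a Borel map. If $Y\sim Q\in\mathcal P_\Lambda$ is independent of $J$, then $J\tau(Y)\sim S^\Lambda[Q]=Q$.

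(c) The equality follows from $S_\Lambda[\Gamma]=\Gamma^{\rm inv}_\Lambda$. Every invariant $\gamma$ satisfies $\gamma=\gamma\circ\tau$, so
$$W^{\Gamma^{\rm inv}_\Lambda}(Q,Q_N)\le W_1(\tau_*Q,\tau_*Q_N).$$
The right side compares a distribution on a ball of radius $R$ in $\mathbb R^q$ with its empirical measure. For $q\ge3$, its expectation is at most $C_qRN^{-1/q}$ by [6, Theorem 1]. ∎

## 5 Examples

### 5.1 Dimension reduction with only two symmetries

Let $d=16^j$ with $j\ge1$. The real Clifford algebra on $8j$ generators is the full algebra of real $d\times d$ matrices. Hence this matrix algebra is generated by symmetric matrices $B_1,\dots,B_{8j}$ satisfying $B_aB_b+B_bB_a=2\delta_{ab}I$. Following [17], put
$$\xi_0(y)=|y|^2,\qquad\xi_a(y)=y\cdot B_ay.$$
For $a,b\ge1$,
$$\Delta\xi_a=2\operatorname{tr}B_a=0,\qquad\nabla\xi_0\cdot\nabla\xi_a=4\xi_a,\qquad\nabla\xi_a\cdot\nabla\xi_b=4\delta_{ab}\xi_0.$$
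So $\xi$ is Laplacian, and $8j\le q\le8j+1=2\log_2d+1$.

A rigid motion that preserves every member of $\mathcal P_\Lambda$ fixes the origin and preserves $\xi$. It then commutes with every $B_a$, so it is $\pm I$. Augmenting $N$ samples by all the symmetries of this family thus gives at most $2N$ points. If $Q$ has a bounded density, a volume count shows that every measure on $2N$ points has $W_1$-error at least $c_QN^{-1/d}$. For compactly supported $Q\in\mathcal P_\Lambda$, Theorem 4.10(c) instead gives expected error
$$O\big(N^{-1/(2\log_2d+1)}\big).$$
Discriminators that depend only on these $2\log_2d+1$ quadratic features are exact on $\mathcal P_\Lambda$. This holds for the Wasserstein metric, for every Lipschitz $(f,\Gamma)$-divergence and for every MMD of Section 4.2.

### 5.2 The density assumption cannot be dropped

Let $d\ge2$, and let $\Theta$ have a smooth, positive, nonconstant density on the unit sphere. Let $K_x$ be the law of $|x|\Theta$. This projection preserves $\mathrm{Lip}^1_b$. Its leaves are spheres carrying nonuniform measures, so it is not of the form in Theorem 4.1.

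By choosing the radial law, one obtains a smooth invariant density that vanishes only at the origin. Another choice gives a positive invariant density that is smooth except at the origin. The theorem can therefore fail when either positivity or regularity fails at a single point. We do not know whether a positive continuous density is enough.

## Appendix A: Proof of Lemma 3.2

*Construction and (a).* The algebra $A$ is stable under $\Delta$ and under $y\cdot\nabla=\frac12\nabla|y|^2\cdot\nabla$. It is therefore graded, and it is the sum of its intersections with the eigenspaces of $\mathcal O$. Let $S$ be the orthogonal projection of $L^2(\mathcal N)$ onto the closure of $A$. Then $S$ maps polynomials into $A$ and commutes with $\mathcal O$.

For $v\in A$ and a polynomial $u$, the product $v(u-Su)$ is orthogonal to $A$. Hence $S[vu]=v\,Su$. The identity $2\nabla v\cdot\nabla u=\mathcal O(vu)-v\mathcal Ou-u\mathcal Ov$ then gives
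$$S[\nabla v\cdot\nabla u]=\nabla v\cdot\nabla Su.\tag{9}$$

Taking $v=|y|^2$ shows that $S$ preserves each space of homogeneous polynomials. A homogeneous polynomial with zero Gaussian mean has zero mean on every centered sphere. So $u-Su$ is orthogonal to $A$ on each such sphere. By Stone–Weierstrass, $Su$ is the conditional expectation of $u$ given $\xi$ for the uniform measure on that sphere. In particular, $u\ge0$ on the sphere implies $Su\ge0$ there.

The Riesz theorem now gives a probability measure $\Lambda_y$ on the sphere of radius $|y|$ with $Su(y)=\int u\,d\Lambda_y$. Its moments belong to $A$, so it is weakly continuous in $y$ and depends only on $\xi(y)$. It is supported on the level set through $y$, because $S$ fixes $|\xi-c|^2$ for every $c$. The kernel preserves the uniform measure on each sphere, hence preserves $\mathcal N$. It is thus a version of the conditional law, and (a) holds.

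*(b).* For a polynomial $u$, take $v=Su$ in (9). Since $|\nabla v|^2\in A$, we get $|\nabla v|^2\le|\nabla v|\,S[|\nabla u|]$. Thus $S$ does not increase the Lipschitz constant of a polynomial on any centered ball. On such a ball, every $1$-Lipschitz function is a uniform limit of polynomials with Lipschitz constants at most $1+o(1)$. This proves (b).

*(c).* By Mehler's formula, the kernel of $e^{t\mathcal O}$ with respect to $\mathcal N$ is
$$c_t\exp\big(a_t\,y\cdot z-b_t(|y|^2+|z|^2)\big),\qquad a_t=\frac1{2\sinh t}.$$
The operator $Se^{t\mathcal O}$ is self-adjoint, so its continuous kernel is symmetric. Since $|Y|=|y|$ and $|Z|=|z|$, this says that $\mathbb E\,e^{aY\cdot z}=\mathbb E\,e^{ay\cdot Z}$ for all $a>0$. The bounded variables $Y\cdot z$ and $y\cdot Z$ therefore have the same law, and so do $|Y-z|$ and $|y-Z|$. ∎
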